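# COMPLETE CELL ENCODINGS IN POLYNOMIAL TIME FOR REGULAR CELL DECOMPOSITIONS OF MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cell Encoding turns a regular cell complex into a graph, so that the Weisfeiler Leman test (WL) and graph neural networks (GNNs) can be applied to it. The resulting test misses some non-isomorphic complexes. We introduce *Canonical Cell Encoding*, which adds one integer feature per cell and makes WL distinguish exactly the non-isomorphic complexes. We prove that it can be computed deterministically in time $2^{O(s)}N^{O(1)}$, where $N$ is the number of cells and $s$ is the number of non-branching pieces of the complex. The bound does not depend on the dimension. In particular, regular cell decompositions of compact manifolds, given by their face posets, have canonical forms computable in polynomial time. In contrast, $k$-dimensional WL on the plain Cell Encoding needs $k=\Theta(\sqrt N)$ to distinguish all connected manifolds with $N$ cells and cell features. Our main tool is a string canonisation algorithm for permutation groups that have a stabiliser chain whose members have few conjugates.

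## 1 INTRODUCTION

Message passing GNNs separate no more graphs than WL does (Xu et al., 2019; Morris et al., 2019). Bodnar et al. (2021) moved message passing to regular cell complexes and obtained Cellular WL (CWL). Jogl et al. (2022) showed that WL on a graph called the Cell Encoding is at least as expressive as CWL, and Jogl et al. (2023) gave such transformations for many other architectures. However, message passing on complexes is itself incomplete (Eitan et al., 2025). This raises the question of when an efficient transformation can make WL *complete*, that is, able to distinguish all non-isomorphic inputs. Complete methods exist for outerplanar graphs (Bause et al., 2025) and planar graphs (Dimitrov et al., 2023). A polynomial-time method for all complexes would solve graph isomorphism, so some restriction is to be expected.

The natural topological restriction is to manifolds. An isomorphism between connected manifolds is determined by the image of one maximal chain of cells. Trying all chains takes polynomial time in fixed dimension (Kaibel & Schwartz, 2003), but exponential time in general: the sphere with two cells in every dimension has $N$ cells and $2^{N/2}$ maximal chains. The best published bound we know for manifolds of arbitrary dimension is the quasipolynomial bound for general graphs (Babai, 2019).

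We give a complete transformation that takes polynomial time on every regular cell decomposition of a compact manifold. The cells need not be polytopes, their intersections need not be cells, and the dimension may be linear in $N$. The algorithm applies to all regular cell complexes, at a cost that is simply exponential in the number of non-branching pieces. We also show that higher-order WL is no substitute, since on connected manifolds with features it needs order $\Theta(\sqrt N)$.

The closest algorithms are those of Luks (1999) for hypergraphs and Schweitzer & Wiebking (2019) for general combinatorial objects. Their running time is simply exponential in the number of points. Hypergraphs are the special case of our result in which the complex is a single simplex with marked faces. Another special case is isomorphism of face lattices of convex polytopes, posed by Kaibel & Schwartz (2003). We build on the layerwise reduction of Luks (1982), the string canonisation framework of Babai & Luks (1983), and the halving and dynamic programming ideas of Luks (1999). The new step is to replace a small set of points by a much weaker condition on the group, which every closed cell satisfies.

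## 2 REGULAR CELL COMPLEXES AND SHEETS

All complexes are finite regular cell complexes in the sense of Bodnar et al. (2021). A complex $X$ is given by its $N$ cells and the boundary relation $\tau\prec\sigma$, which says that $\tau$ is a face of $\sigma$ of codimension one. We then say that $\sigma$ *covers* $\tau$. Cells may carry features. These are bit strings, and all running times are also polynomial in their length. An *isomorphism* is a bijection of cells that preserves features and preserves $\prec$ in both directions.

The *Cell Encoding* $G_X$ of Jogl et al. (2022) has one vertex per cell, labelled with its dimension and feature. Two cells are adjacent if one covers the other or if some cell covers both.

We add an empty cell $\bot$ of dimension $-1$ and write $\overline\sigma$ for the set of faces of $\sigma$, including $\bot$ and $\sigma$. A *flag of* $\sigma$ is a chain $\bot\prec x_0\prec\dots\prec x_d=\sigma$.

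**Definition 1** (Sheet)**.** *Two maximal cells are* neighbours *if some cell, possibly $\bot$, is covered by these two and by no other cell. A* sheet *is the subcomplex formed by all faces of the cells in one connected component of this relation.*

Each sheet, viewed as a complex, has one sheet, and its maximal cells have equal dimension. We use two standard facts (see Björner, 1984; Lundell & Weingram, 1969).

* If $a\prec x\prec b$, then exactly one cell $x'\ne x$ satisfies $a\prec x'\prec b$.
* A decomposition of a connected compact manifold, with or without boundary, has one sheet. So does the boundary sphere of every cell of positive dimension.

In the first fact we write $x'=\operatorname{flip}(a,x,b)$. If $X$ has one sheet, we also add an element $\top$ that covers all maximal cells. We define $\operatorname{flip}(a,x,\top)$ in the same way whenever $a$ has exactly two covers.

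**Lemma 2.** *Any two flags of a cell $\sigma$ are connected by flips. If $X$ has one sheet, then any two flags of maximal cells are connected by flips. Hence an automorphism that fixes a flag of $\sigma$ fixes $\overline\sigma$ pointwise. If $X$ has one sheet and $\sigma$ is maximal, it fixes all of $X$.*

*Proof.* We use induction on the dimension. Flags of $\sigma$ through the same $\tau\prec\sigma$ are connected by the induction hypothesis. If $\tau$ and $\tau'$ are neighbours in the boundary of $\sigma$, then a flag through their common face passes from $\tau$ to $\tau'$ by one flip. The boundary has one sheet, which proves the first claim. The second follows with $\top$ in place of $\sigma$. The remaining claims hold because automorphisms commute with flips. □

## 3 CANONICAL CELL ENCODING

A *canonical labelling* assigns to each complex $X$ a bijection $\lambda_X$ from its cells to $\{1,\dots,N\}$, such that isomorphic complexes have identical relabelled copies. We call this copy the *canonical form* of $X$.

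**Definition 3** (Canonical Cell Encoding)**.** *Given a canonical labelling, $G_X^*$ is the graph $G_X$ with $\lambda_X(\sigma)$ appended to the feature of each vertex $\sigma$.*

If $X\cong Y$, then $G_X^*\cong G_Y^*$. Conversely, after one iteration of WL the colours of $G^*_X$ list the label, dimension and feature of every cell and of its neighbours. This determines $X$. So WL on these graphs is complete, and the difficulty lies in computing the labelling.

**Theorem 4.** *There is a deterministic algorithm that computes a canonical labelling of regular cell complexes. If $X$ has $N$ cells and each connected component has at most $s$ sheets, it takes time $2^{O(s)}N^{O(1)}$, with absolute constants. In particular, Canonical Cell Encoding takes polynomial time on compact manifolds of arbitrary dimension.*

The proof rests on a result about permutation groups. A *string* on a set $\Omega$ is a map from $\Omega$ to an ordered alphabet. A group acting on $\Omega$ acts on strings by $(\gamma f)(\gamma\omega)=f(\omega)$.

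**Definition 5** (Ladder)**.** *Let $\Gamma\le\operatorname{Sym}(\Lambda)$ with $|\Lambda|\le W$. For distinct points $x_1,\dots,x_r\in\Lambda$, let $K_i$ be the subgroup that fixes each of $x_1,\dots,x_i$. The points form a* ladder of width $W$ *if $K_r=1$ and every $K_i$ has at most $W$ conjugates in $\Gamma$.*

The name is borrowed from the subgroup ladders that Schmalz (1990) used to enumerate double cosets.

**Theorem 6.** *Let generators of $\Gamma$, a ladder of width $W$, and an action of $\Gamma$ on an ordered set $\Omega$ be given. For a string $f$ on $\Omega$, one can compute a string $f^*\in\Gamma f$ and the coset $\{\gamma\mid\gamma f=f^*\}$ in deterministic time $(W|\Omega|)^{O(1)}$. The string $f^*$ is the same for all strings in the orbit $\Gamma f$.*

*Proof Sketch.* (Full proof in Appendix B). Dynamic programming along the ladder finds canonical representatives of double cosets. With these we can merge canonical forms of two parts of a string. It then suffices to split $\Omega$ recursively into parts that have polynomially many images under $\Gamma$. Such a splitting exists because a ladder forces every large non-abelian simple section of $\Gamma$ to be alternating of degree $O(\log W)$. □

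*Proof Sketch of Theorem 4.* (Full proof in Appendix C). By Lemma 2, the stabiliser of an initial part $x_0,\dots,x_i$ of a flag depends only on the cell $x_i$. Hence it has at most $N$ conjugates, and flags give ladders. We canonise closed cells in order of dimension. We grow each sheet from a closed cell by flips and apply Theorem 6 in every step. One more application glues the sheets together. □

The labels are unique only up to automorphisms of $X$. The isomorphism type of $G_X^*$ does not depend on this choice, so predictions for whole complexes remain invariant.

## 4 HIGHER-ORDER WEISFEILER LEMAN

Instead of changing the encoding, one could run a stronger algorithm on $G_X$. We consider $k$-WL, in the version equivalent to counting logic with $k+1$ variables (Cai et al., 1992). Akbari et al. (2026) study related tests on combinatorial complexes. We determine the order needed on manifolds up to a constant factor.

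**Theorem 7.**

1. *If $X$ has one sheet and $N$ cells, and $k\ge3\sqrt N+1$, then $k$-WL distinguishes $G_X$ from $G_Y$ for every complex $Y\not\cong X$.*
2. *There is a constant $c>0$ such that, for infinitely many $N$, two non-isomorphic spheres with $N$ cells and cell features have Cell Encodings that $k$-WL does not distinguish for any $k\le c\sqrt N$.*

*Proof Sketch.* (Full proof in Appendix D). Fewer than $\sqrt N$ dimensions contain more than $\sqrt N$ cells. The other dimensions cut the complex into bands, and each band is fixed by its two outer layers and part of a flag. For the lower bound we place the parity construction of Cai et al. (1992) in a sphere whose dimension and number of cells per dimension are both $\Theta(\sqrt N)$. □

Emulating $k$-WL with one vertex per $k$-tuple therefore needs $N^{\Omega(\sqrt N)}$ vertices to be complete on such spheres. Canonical Cell Encoding needs $N$.

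## 5 CONCLUSION

A polynomial-time preprocessing makes WL complete on regular cell decompositions of compact manifolds, whatever their dimension. Listing every cell, which is usually seen as a cost of cellular methods, matters here. When only vertex–facet incidences are given, isomorphism of simplicial polytopes is already as hard as graph isomorphism (Kaibel & Schwartz, 2003).

The result is theoretical. The exponent is large, and the analysis uses the classification of finite simple groups. We leave open whether polynomial time is possible in arbitrary dimension when the maximal cells are connected through faces of codimension one, each of which lies in at most three of them.

## REFERENCES

A. Akbari, A. H. Souza, and V. Garg. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.

L. Babai. Canonical form for graphs in quasipolynomial time. In *STOC*, 2019.

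L. Babai and E. M. Luks. Canonical labeling of graphs. In *STOC*, 1983.

F. Bause, F. Jogl, et al. Maximally expressive GNNs for outerplanar graphs. *TMLR*, 2025.

A. Björner. Posets, regular CW complexes and Bruhat order. *European J. Combin.*, 5, 1984.

C. Bodnar, F. Frasca, N. Otter, Y. G. Wang, P. Liò, G. Montúfar, and M. Bronstein. Weisfeiler and Lehman go cellular: CW networks. In *NeurIPS*, 2021.

J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. In *CSL*, 2007.

R. Dimitrov, Z. Zhao, R. Abboud, and İ. İ. Ceylan. PlanE: Representation learning over planar graphs. In *NeurIPS*, 2023.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, and H. Maron. Topological blindspots. In *ICLR*, 2025.

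S. P. Glasby, C. E. Praeger, K. Rosa, and G. Verret. Bounding the composition length of primitive permutation groups and completely reducible linear groups. arXiv:1712.05520, 2018.

L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 129, 1996.

F. Jogl, M. Thiessen, and T. Gärtner. Reducing learning on cell complexes to graphs. In *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

F. Jogl, M. Thiessen, and T. Gärtner. Expressivity-preserving GNN simulation. In *NeurIPS*, 2023.

V. Kaibel and A. Schwartz. On the complexity of polytope isomorphism problems. *Graphs Combin.*, 19, 2003.

W. M. Kantor. Sylow's theorem in polynomial time. *J. Comput. System Sci.*, 30, 1985.

W. M. Kantor and E. M. Luks. Computing in quotient groups. In *STOC*, 1990.

P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

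E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.*, 25, 1982.

E. M. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions. In *STOC*, 1999.

A. T. Lundell and S. Weingram. *The Topology of CW Complexes*. Van Nostrand Reinhold, 1969.

C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural. In *AAAI*, 2019.

P. P. Pálfy. A polynomial bound for the orders of primitive solvable groups. *J. Algebra*, 77, 1982.

B. Schmalz. Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen. *Bayreuther Math. Schriften*, 31, 1990.

P. Schweitzer and D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. In *STOC*, 2019.

Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 58, 1993.

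T. R. Wolf. Solvable and nilpotent subgroups of $GL(n,q^m)$. *Canad. J. Math.*, 34, 1982.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

## A MORE DETAILS ABOUT PERMUTATION GROUPS

Groups are stored by generators, and cosets by a group and one element. We write $H_B$ for the setwise and $H_{(B)}$ for the pointwise stabiliser of $B$. A *section* is a quotient of a subgroup. We use the following known results.

**(G1)** For a permutation group $G$ of degree $t$, the following can be computed in deterministic polynomial time (Kantor, 1985; Kantor & Luks, 1990; Seress, 2003):

* membership, orbits, block systems and pointwise stabilisers;
* the elements of a coset that map given points to given points;
* the largest solvable normal subgroup $R$, and the simple factors of the socle of $G/R$;
* the natural action of such a factor, if it is alternating of order at least $t^8$.

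**(G2)** A primitive group of degree $t$ has at most $\frac83\log_2t$ composition factors (Glasby et al., 2018, Theorem 1.3). Its solvable normal subgroups have order at most $t^4$. Indeed, a nontrivial one is an extension of a vector space of order $t$ by a completely reducible solvable linear group, and the latter has order at most $t^{9/4}$ (Pálfy, 1982; Wolf, 1982).

**(G3)** For large $m$, a subgroup of $A_m$ of index less than $\binom m{\lfloor m/4\rfloor}$ has a normal subgroup $A_{m'}$ with $m'\ge3m/4$ (Dixon & Mortimer, 1996, Theorem 5.2A).

**(G4)** For large $n$ and all $q$, an irreducible subgroup of $GL_n(q)$ of order at least $q^{0.9n^2}$ contains $SL_n(q)$. This follows from Aschbacher's theorem and Liebeck's order bound, by which all other irreducible subgroups have order at most $q^{(1/2+o(1))n^2}$ (Kleidman & Liebeck, 1990, Chapters 1, 4 and 5).

**(G5)** Every finite simple group $T$ is generated by two elements, so $|\operatorname{Aut}T|\le|T|^2$. All but finitely many non-abelian ones are alternating or of Lie type. For every $n_0$ there is a constant $c$ such that each simple group $T$ of Lie type satisfies one of the following (Kleidman & Liebeck, 1990, Chapters 4 and 5):

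* $T$ has a section $PSL_n(q)$ with $n\ge n_0$ and $|T|\le|PSL_n(q)|^c$. This covers classical groups of large rank.
* Every proper subgroup of $T$ has index at least $|T|^{1/c}$. This covers bounded rank.

We also use two simple observations. First, if a union of cosets $g_jH_j$ is known to be a coset, then it equals $g_1\langle H_j,\,g_1^{-1}g_j:j\rangle$ and so can be computed.

Second, a group on $\{1,\dots,t\}$ has *canonical generators*. For all $i$ and $j$, take the lexicographically least element that fixes $1,\dots,i-1$ and maps $i$ to $j$, if there is one. These elements depend only on the group and can be computed by (G1).

## B PROOF OF THEOREM 6

Throughout this section, $\Gamma$ has a ladder $x_1,\dots,x_r$ of width $W\ge2$, with stabilisers $\Gamma=K_0\ge\dots\ge K_r=1$.

### B.1 Double Cosets

For $A,B\le\Gamma$ and $g\in\Gamma$, let $g^*$ be the element of $AgB$ for which $(g^*x_1,\dots,g^*x_r)$ is lexicographically least. It is unique because $K_r=1$.

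**Lemma 8.** *The element $g^*$ and the coset $D=\{(a,b)\in A\times B\mid agb^{-1}=g^*\}$ can be computed in time $W^{O(1)}$.*

*Proof.* Let $Z_i$ be the set of fixed points of $K_i$. The set $\gamma Z_i$ is the set of fixed points of $\gamma K_i\gamma^{-1}$, so $Z_i$ has at most $W$ images. We list these images and the action of $\Gamma$ on them. Put $y_i=g^*x_i$. For an image $Z$ of $Z_i$ define
$$D_i(Z)=\{(a,b)\in A\times B\mid bZ=Z_i,\ \ agb^{-1}x_l=y_l\text{ for all }l\le i\}.$$

Two elements of $\Gamma$ agree on $x_1,\dots,x_i$ exactly if they agree on $Z_i$. Let $A\times B$ act on pairs of points by $(a,b)(z,z')=(bz,az')$. Then $D_i(Z)$ consists of the elements that map $\{(z,gz)\mid z\in Z\}$ onto $\{(z,g^*z)\mid z\in Z_i\}$. Hence it is empty or a coset.

We start from $D_0(Z_0)=A\times B$. Suppose all $D_i(Z)$ are known. For every image $Z$ of $Z_i$, every image $Z'$ of $Z_{i+1}$ and all points $z,y$, compute
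$$E(Z,Z',z,y)=\{(a,b)\in D_i(Z)\mid bZ'=Z_{i+1},\ bz=x_{i+1},\ a(gz)=y\}.$$
Each condition prescribes the image of one point in a listed action, so (G1) applies. Now $y_{i+1}$ is the least $y$ for which one of these sets is nonempty. The set $D_{i+1}(Z')$ is the union of the sets $E(Z,Z',z,y_{i+1})$ over all $Z$ and $z$. Finally, $D=D_r(\Lambda)$, and any element of $D$ gives $g^*$. □

### B.2 From Trees to Canonical Strings

**Definition 9.** *A* splitting tree *on $\Omega$ is a binary tree of subsets of $\Omega$ whose root is $\Omega$, whose leaves are the singletons, and whose inner nodes are the disjoint unions of their two children. It has* cost at most $c$ *for a group acting on $\Omega$ if every node has at most $c|\Omega|$ images.*

The group need not preserve the tree.

**Lemma 10.** *Given a splitting tree of cost at most $c$ for $\Gamma$, the output of Theorem 6 can be computed in time $(cW|\Omega|)^{O(1)}$.*

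*Proof.* Let $S$ be a node and let $h$ be a string whose domain is an image of $S$. We define a representative $\operatorname{rep}_S(h)\in\Gamma h$ that is constant on $\Gamma h$. We also compute the coset $T_S(h)=\{\gamma\mid\gamma h=\operatorname{rep}_S(h)\}$. If $S$ is a leaf, we move the single point of the domain to the least point of its orbit.

Let $S$ have children $S_1,S_2$. A *split* of $h$ is a decomposition $h=h_1\cup h_2$ whose pair of domains is an image of $(S_1,S_2)$. There are at most $(c|\Omega|)^2$ such images, and we can list them. For a split, let $u_i=\operatorname{rep}_{S_i}(h_i)$ and write
$$T_{S_1}(h_1)=Ag_1,\qquad T_{S_2}(h_2)=Bg_2,$$
where $A$ and $B$ are the stabilisers of $u_1$ and $u_2$.

Apply Lemma 8 to $A$, $B$ and $g=g_1g_2^{-1}$. The elements that map $h_1$ to $u_1$ are the $ag_1$ with $a\in A$. Such an element maps $h_2$ to $g^*u_2$ exactly if $ag\in g^*B$. So the elements that map $(h_1,h_2)$ to $(u_1,g^*u_2)$ form the nonempty coset $\{ag_1\mid(a,b)\in D\}$. We call $u_1\cup g^*u_2\in\Gamma h$ the *candidate* of the split.

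Replacing $(h_1,h_2)$ by $(\gamma h_1,\gamma h_2)$ changes none of $u_1$, $u_2$ and $AgB$. Hence $h$ and $\gamma h$ have the same candidates. We let $\operatorname{rep}_S(h)$ be the least one.

We claim that $T_S(h)$ is the union of the cosets of the splits with this candidate. Each of these cosets is contained in $T_S(h)$. Conversely, let $\gamma_0$ lie in the coset of such a split $(h_1,h_2)$. Every element of $T_S(h)$ has the form $\gamma_0\alpha$ with $\alpha h=h$. It lies in the coset of the split $(\alpha^{-1}h_1,\alpha^{-1}h_2)$, which has the same candidate.

We compute these data from the leaves upwards, for the restrictions of $f$ to all images of all nodes. There are at most $2c|\Omega|^2$ such restrictions. At the root we obtain $f^*$ and its coset. □

### B.3 Simple Sections

**Lemma 11.** *There is an absolute constant $C\ge8$ such that every non-abelian simple section $T$ of $\Gamma$ has order at most $W^C$, or is $A_m$ with $m\le C\log_2W$.*

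*Proof.* Call a group *narrow* if it has a chain of subgroups from itself to $1$ in which consecutive indices are at most $W$ and every member has at most $W$ conjugates. The ladder shows that $\Gamma$ is narrow. We can intersect the chain with a subgroup or take its image in a quotient, so all sections of $\Gamma$ are narrow. By enlarging $C$ we may ignore finitely many groups $T$.

We use the following gap argument. Suppose every subgroup of index at most $W$ in $T$ has a composition factor of order at least $|T|^{2/3}$. Each member of the chain is normal in such a subgroup. Its order is therefore at least $|T|^{2/3}$ or at most $|T|^{1/3}$. Some step of the chain crosses this gap, so $|T|\le W^3$.

*Alternating groups.* Let $T=A_m$. If $W\ge\binom m{\lfloor m/4\rfloor}$, then $m=O(\log W)$. Otherwise (G3) and the gap argument give $|T|\le W^3$.

*Linear groups.* Let $T=PSL_n(q)$ with $n$ large. If $W\ge q^{n^2/100}$, then $|T|\le W^{100}$. Otherwise let $M\le SL_n(q)$ be the preimage of a subgroup of index at most $W$.

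The group $SL_n(q)$ is transitive on the subspaces of dimension $j$, and there are at least $q^{j(n-j)}$ of them. So every $M$-invariant subspace has dimension less than $n/50$ or more than $49n/50$. Hence the $M$-module $\mathbb F_q^n$ has a composition factor $U$ of dimension $n'\ge0.96n$.

In a suitable basis, the elements that act trivially on $U$ have a prescribed $n'\times n'$ block. There are thus at most $q^{n^2-n'^2}$ of them. Since $|SL_n(q)|\ge q^{n^2-n-1}$, the group induced on $U$ has order at least
$$q^{n'^2-n^2/100-n-1}\ge q^{0.9n'^2}.$$
By (G4) it contains $SL(U)$. So the image of $M$ in $T$ has the composition factor $PSL_{n'}(q)$, whose order exceeds $|T|^{2/3}$. The gap argument gives $|T|\le W^3$.

*Other groups of Lie type.* In the first case of (G5), the section $PSL_n(q)$ is narrow, so $|T|\le W^{100c}$. In the second case, the chain contains a proper subgroup of index at most $W$, so $|T|\le W^c$. □

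### B.4 Constructing the Tree

We use two rules for a group $H$ acting on a set $\Phi$.

**Subgroup rule.** A tree of cost at most $c$ for a subgroup of index $a$ has cost at most $ac$ for $H$.

**Block rule.** Let $\mathcal B$ be an $H$-invariant partition of $\Phi$. Suppose we have trees of cost at most $c$ for $H$ on $\mathcal B$, and for $H_B$ on each $B\in\mathcal B$. Attaching the latter to the leaves of the former gives a tree of cost at most $c$ on $\Phi$. Indeed, a node inside $B$ has at most $|H:H_B|\cdot c|B|\le c|\Phi|$ images.

Under a trivial action every tree has cost at most $1$. So the block rule lets us treat orbits separately.

**Lemma 12.** *Let a group $P$ act faithfully on a set $\Delta$ with a splitting tree. For a node $I$, let $P^I$ be the subgroup that stabilises $I$ and each of its ancestors setwise. Suppose $|P:P^I|\le n$ for all $I$. Then for every action of a subgroup of $P$, a tree of cost at most $n^2$ can be computed in polynomial time.*

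*Proof.* Let $n_I$ be the maximum of $|P^I:P^J|$ over the leaves $J\subseteq I$. We prove the following statement by induction from the leaves.

> $(*)_I$ Let $H\le P^I$ act on $\Phi$. Let $K\trianglelefteq H$ be transitive on $\Phi$, and let $K_{(I)}$ act trivially on $\Phi$. Then there is a tree of cost at most $n_I^2$ for $H$ on $\Phi$.

The lemma follows by applying $(*)_\Delta$ with $K=H$ to each orbit.

*Base case.* If $I$ is a leaf, then $K=K_{(I)}$, so $|\Phi|=1$.

*Induction step.* Let $I$ have children $I_1,I_2$. Put $P'=P^{I_1}=P^{I_2}$, $a=|P^I:P'|$ and $b=\max(n_{I_1},n_{I_2})$. Then $n_I=ab$.

We first show that cost $b^2$ suffices in the special case $H\le P'$. Here $K_{(I_1)}$ is normal in $H$, so its orbits form an invariant partition. Statement $(*)_{I_1}$ applies to $H$ and $K$ acting on this partition. On a block $B$, statement $(*)_{I_2}$ applies to $H_B$ and $K_{(I_1)}$, because the pointwise stabiliser of $I_2$ in $K_{(I_1)}$ is $K_{(I)}$. The block rule finishes the special case.

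In general, put $H'=H\cap P'$ and $K'=K\cap P'$. These have index at most $a$ in $H$ and $K$. The orbits of $K'$ form an $H'$-invariant partition $\mathcal B$ with at most $a$ blocks. On each block $B$, apply the special case to $H'_B$ and $K'$. The nodes of the resulting trees have at most $b^2|\Phi|$ images under $H'$, and hence at most $ab^2|\Phi|$ under $H$.

It remains to build a tree on $\mathcal B$. Fix $o\in\Phi$ and put $L=H'_o$, so that $|H:L|\le a|\Phi|$. We claim that $L_{(I)}$ acts trivially on $\Phi$. For $h\in L_{(I)}$ and $k\in K$, the commutator $hkh^{-1}k^{-1}$ lies in $K_{(I)}$ and so acts trivially. Thus $h(ko)=k(ho)=ko$, and the claim follows because $K$ is transitive.

We can therefore apply the special case to each orbit of $L$ on $\mathcal B$, with $L$ in both roles. This gives a tree on $\mathcal B$ whose nodes have at most $b^2|\mathcal B|\le ab^2$ images under $L$. As subsets of $\Phi$, they have at most $a^2b^2|\Phi|$ images under $H$. This proves $(*)_I$.

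*Running time.* A call on $\Phi$ makes calls on sets $\Phi_j$ with $\sum_j(|\Phi_j|-1)\le|\Phi|-1$, and calls on singletons return at once. The recursion depth is $O(|\Delta|)$. So there are polynomially many calls, each of which uses only (G1). □

**Lemma 13.** *A splitting tree of cost $(W|\Omega|)^{O(1)}$ for $\Gamma$ on $\Omega$ can be computed in time $(W|\Omega|)^{O(1)}$.*

*Proof.* Repeated use of the block rule reduces the task to fewer than $|\Omega|$ primitive groups. Let $G$ be one of them. It is a section of $\Gamma$ and has degree $t\le|\Omega|$. Let $R$ be its largest solvable normal subgroup and put $P=G/R$. The socle of $P$ is a product $T_1\times\dots\times T_\ell$ of non-abelian simple groups, and $P$ acts faithfully on it by conjugation. By (G2), $|R|\le t^4$ and $\ell\le\frac83\log_2t$.

*Step 1: subgroups of $P$.* If $P=1$, all its actions have cost at most $n^2$ with $n=1$. Otherwise we define a set $\Delta_i$ for each factor. If $|T_i|\le(Wt)^C$, let $\Delta_i$ be the set of elements of $T_i$. If not, then $T_i=A_m$ with $7\le m\le C\log_2W$ by Lemma 11, and we let $\Delta_i$ be the set of its $m$ subgroups of index $m$. In both cases $\operatorname{Aut}T_i$ acts faithfully on $\Delta_i$. So $P$ acts faithfully on the disjoint union $\Delta$ of these sets. We compute this action by (G1).

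Build a splitting tree on $\Delta$ by halving the set of factors repeatedly and then halving each $\Delta_i$ repeatedly. When a set of size $j$ is halved as evenly as possible, the sizes along a path satisfy $j_i-1\le(j-1)/2^i$. Such a path has at most $\prod_i2^{j_i-1}\le4^j$ images under the symmetric group.

The first part of a path in our tree therefore contributes a factor of at most $4^\ell$ to $|P:P^I|$. The second part contributes at most $|\operatorname{Aut}T_i|\le(Wt)^{2C}$ or $4^m\le W^{2C}$. So Lemma 12 applies with $n=4^\ell(Wt)^{2C}=(Wt)^{O(1)}$.

*Step 2: subgroups of $G$.* We show that every action of a subgroup $H\le G$ has a tree of cost at most $|Q|n^2$, where $Q=H\cap R$. We use induction on $|Q|$.

The orbits of $Q$ form an $H$-invariant partition. On this partition $H$ acts through $H/Q\le P$, so Step 1 gives cost at most $n^2$. Now let $B$ be an orbit with $|B|>1$, and let $o\in B$. Then $H_o$ has index $|B|$ in $H_B$, and $|H_o\cap R|=|Q|/|B|$. The induction hypothesis and the subgroup rule give cost at most $|Q|n^2$ for $H_B$ on $B$. The block rule completes the induction.

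This recursion has depth $O(\log|R|+1)$, and its calls are counted as in Lemma 12. For $H=G$ it gives cost at most $t^4n^2$. □

The tree of Lemma 13 is built without looking at $f$. Together with Lemma 10, this proves Theorem 6. □

## C PROOF OF THEOREM 4

We always apply Theorem 6 to the automorphism group of a structure that is already in canonical form. We use canonical generators and lexicographically least flags. Thus isomorphic inputs lead to identical generators, ladders and actions.

### C.1 Complexes with One Sheet

**Lemma 14.** *Let $Z$ have one sheet. Suppose that for every maximal cell $\sigma$ we know a canonical labelling and the automorphism group of $\overline\sigma$ without features. Then a canonical labelling and the automorphism group of $Z$ can be computed in polynomial time.*

*Proof.* Let $Z$ have $N$ cells and fix a maximal cell $\sigma$. Define
$$Y_0=\overline\sigma\cup\{\top\},\qquad Y_{j+1}=Y_j\cup\{\operatorname{flip}(a,x,b)\mid a,x,b\in Y_j\},$$
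using only the flips that are defined. By Lemma 2, $Y_N$ contains all cells. We view $Y_j$ as a structure with the relation $\prec$. For $j\ge1$, we also colour each element with its dimension, its feature, its number of covers in $Z$, and whether it equals $\sigma$ or $\top$.

*The groups have ladders.* An automorphism of $Y_j$ fixes $\sigma$ and $\top$, and hence preserves $Y_0$. Let $i<j$ and let $a\prec x\prec b$ lie in $Y_i$. The colours show whether their flip is defined. If it is, then it is the unique other element of $Y_j$ between $a$ and $b$. By induction on $i$, every automorphism of $Y_j$ commutes with these flips, preserves each $Y_i$, and is determined by its restriction to $Y_0$.

Let $x_0,\dots,x_d$ be the cells of a flag of $\sigma$. By Lemma 2, the subgroup of $\operatorname{Aut}(Y_j)$ that fixes $x_0,\dots,x_i$ is the pointwise stabiliser of $\overline{x_i}$. It therefore has at most $N$ conjugates, and it is trivial for $i=d$. So the flag is a ladder of width $N+2$.

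*From $Y_j$ to $Y_{j+1}$.* Suppose we have a canonical labelling $\lambda:Y_j\to C_j$ and the group $\Gamma=\operatorname{Aut}(C_j)$. For $j=0$ these are given. Put $\Theta=C_j\sqcup C_j^3$. We regard $\theta\in\Theta$ as a name for an element $\nu(\theta)$ of $Y_{j+1}$, where
$$\nu(x)=\lambda^{-1}x,\qquad\nu(a,x,b)=\operatorname{flip}(\lambda^{-1}a,\lambda^{-1}x,\lambda^{-1}b).$$
Some names are undefined, but every element has a name.

Define a string $f$ on $\Omega=\Theta^2$ as follows. If both names are defined, $f(\theta,\theta')$ records the colour of $\nu(\theta)$, whether $\nu(\theta)=\nu(\theta')$, and whether $\nu(\theta)\prec\nu(\theta')$. Otherwise it is a blank symbol.

An isomorphic pair $(Z',\sigma')$ gives the same $C_j$ and a string in the same $\Gamma$-orbit. By Theorem 6 we find $\gamma$ with $\gamma f=f^*$, and we replace $\lambda$ by $\gamma\lambda$. We then number the elements of $Y_{j+1}$ in the order of their least names. The numbered structure is determined by $f^*$, so this labelling is canonical.

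Each element $\delta$ of the stabiliser of $f^*$ induces the automorphism $\nu(\theta)\mapsto\nu(\delta\theta)$ of $Y_{j+1}$. Every automorphism arises in this way, because it preserves $Y_j$ and commutes with flips. So we also obtain $\operatorname{Aut}(Y_{j+1})$.

*Removing the choice of $\sigma$.* After $N$ steps we have a canonical labelling $\lambda_\sigma$ of $(Z,\sigma)$. We do this for all maximal cells and choose one, $\sigma_0$, whose canonical form is least. Then $\lambda_{\sigma_0}$ is canonical for $Z$. The group $\operatorname{Aut}(Z)$ is generated by $\operatorname{Aut}(Z,\sigma_0)$ and the maps $\lambda_\sigma^{-1}\lambda_{\sigma_0}$ for the cells $\sigma$ with the same canonical form. □

### C.2 General Complexes

We first canonise all closed cells of $X$ without features, in order of dimension. Vertices are trivial. The boundary of any other cell has one sheet, and its maximal cells have already been treated. So Lemma 14 applies, and we give the cell itself the last label. Each cell is treated once and the result is stored, so this takes polynomial time. We then apply Lemma 14 to every sheet of $X$, now with features.

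Assume that $X$ is connected and has $s$ sheets. Sort their canonical forms and let $\Lambda$ be their disjoint union. Let $\Gamma$ consist of the permutations of $\Lambda$ that map each of the $s$ parts isomorphically onto a part. It is generated by the automorphism groups of the parts and the swaps of equal parts.

Choose a flag of a maximal cell in each part and concatenate these flags. By Lemma 2, the stabiliser of an initial segment is the pointwise stabiliser of a union of some parts and one closed cell. There are at most $2^s|\Lambda|$ sets of this kind. The stabiliser of the whole sequence is trivial. So we have a ladder of width $2^s|\Lambda|$.

The labellings of the sheets define a surjection $\nu$ from $\Lambda$ to $X$. Let the string $f$ on $\Lambda^2$ record whether $\nu(\theta)=\nu(\theta')$. Isomorphisms map sheets to sheets, so isomorphic complexes give the same $\Lambda$ and strings in the same $\Gamma$-orbit. Moreover, $\Lambda$ and $f$ determine $X$, because every pair $\tau\prec\sigma$ lies in some sheet.

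As in Lemma 14, we compute $f^*$, adjust $\nu$, and number the nonempty cells in the order of their least preimages. This labelling is canonical and takes time $2^{O(s)}N^{O(1)}$. If $X$ is disconnected, we canonise its components separately and sort them. □

## D PROOF OF THEOREM 7

We use the bijective pebble game (Hella, 1996). In each round Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the two graphs, and Spoiler places the pair on a vertex and its image. Duplicator must keep the pebbled map a partial isomorphism. With $k+1$ pairs, Duplicator wins from a position exactly if both sides satisfy the same formulas of counting logic with $k+1$ variables. From the empty position, this means that $k$-WL does not distinguish the graphs.

### D.1 Upper Bound

Assume that Duplicator wins on $G_X$ and $G_Y$. Then $X$ and $Y$ have equally many cells, and we construct an isomorphism.

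Let $L_i$ be the set of $i$-cells of $X$, with $L_{-1}=\{\bot\}$ and $L_{d+1}=\{\top\}$. Call a layer *small* if it has at most $\sqrt N$ elements. Fewer than $\sqrt N$ layers are not small. A *band* is a union $L_i\cup\dots\cup L_j$, where $L_i$ and $L_j$ are consecutive small layers. Fix a flag of a maximal cell.

For a given band, Spoiler pebbles $L_i$, $L_j$ and the cells of the flag in between, omitting $\bot$ and $\top$. This uses at most $3\sqrt N$ pebbles, so two variables remain. Every cell of the band is obtained from the pebbled ones by flips inside the band. To see this, use Lemma 2 to connect the fixed flag to a flag through that cell. Each flip at a dimension strictly between $i$ and $j$ has its arguments in the band, and the cells at dimensions $i$ and $j$ are always pebbled.

Consequently, each cell $\tau$ of the band is defined by a formula $\varphi_\tau$ that uses the pebbles and two further variables. For $\tau=\operatorname{flip}(a,x,b)$, let $\varphi_\tau(z)$ say that $z$ has the right dimension and that
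$$\exists y\,(\varphi_a(y)\wedge y\prec z)\ \wedge\ \exists y\,(\varphi_b(y)\wedge z\prec y)\ \wedge\ \neg\varphi_x(z).$$
Conjuncts for $\bot$ and $\top$ are omitted. The relation $\prec$ is definable from adjacency and dimensions.

With the same variables we can state that these formulas define distinct single cells, that they exhaust the band, and which features and boundary relations hold. These statements are also true in $G_Y$. So the pebbled map extends to an isomorphism from the band to the corresponding layers of $Y$.

Spoiler now keeps the pebbles on $L_j$ and moves to the next band. The resulting isomorphisms agree on shared layers. Every boundary relation lies in a band, so they combine to an isomorphism $X\to Y$. □

### D.2 Lower Bound

Let $B$ be a connected cubic graph on $\{1,\dots,n\}$ with treewidth $\Omega(n)$, such as an expander. Identify its $r=3n/2$ edges with the coordinates of $\mathbb R^r$. Let $E(v)$ be the set of edges at $v$.

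**The complex.** For a set $J$ of coordinates, let $\operatorname{lead}_J(x)$ be the index and sign of the last nonzero coordinate of $x$ in $J$, or a blank if there is none. The level sets of $\operatorname{lead}_{[r]}$ decompose the unit sphere of $\mathbb R^r$ into two cells per dimension. Call this regular complex $S_0$. For each vertex $v$, let $S_v$ consist of the nonempty level sets on the unit sphere of
$$x\mapsto\big((\operatorname{sign}x_i)_{i\in E(v)},\ \operatorname{lead}_{[r]\setminus E(v)}(x)\big).$$
This is the join of the boundary of an octahedron with a sphere that has two cells per dimension. So $S_v$ is regular, has $O(r)$ cells, and refines $S_0$.

Let $\mathbb D$ be the unit ball. We decompose the boundary of $\mathbb D\times[1,n]$ into the following cells:

* $\tau\times\{v\}$ for $\tau\in S_v$, which together form *slice* $v$;
* $\tau\times(v,v+1)$ for $\tau\in S_0$ and $1\le v<n$;
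* the two open caps at heights $1$ and $n$.

This is a regular decomposition of an $r$-sphere with $N=\Theta(n^2)$ cells. The group $\mathbb F_2^r$ acts on it by changing signs of coordinates. We give each cell its orbit as a feature.

For $b\in\mathbb F_2^n$, we obtain $X_b$ by also marking the cells of each slice $v$ whose three signs on $E(v)$ are nonzero and whose number of minus signs among these has parity $b_v$. An element $g\in\mathbb F_2^r$ maps $X_b$ to $X_{b+\partial g}$, where $(\partial g)_v=\sum_{i\in E(v)}g_i$. Write $\mathbf 1_u$ for the indicator vector of a vertex $u$. We compare $X_0$ with $X_b$ for $b=\mathbf 1_1$.

**The complexes are not isomorphic.** Suppose $\phi$ is an isomorphism. For a unit vector $e_i$ and a height $h\in[1,n]$, the cells containing $(e_i,h)$ and $(-e_i,h)$ form an orbit of size two. Such a cell in a slice is a face of the corresponding cell in an adjacent interval, and not of the one with the opposite sign. So $\phi$ swaps these pairs either at all heights or at none. Let $g_i\in\mathbb F_2$ record which.

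A cell of slice $v$ with a nonzero sign at $i\in E(v)$ has exactly one of the vertices $(\pm e_i,v)$ as a face, namely the one with that sign. Hence $\phi$ changes these signs according to $g$. Since $\phi$ preserves marks, $b=\partial g$. But the entries of $\partial g$ sum to $0$ and those of $b$ sum to $1$, a contradiction.

**Duplicator wins.** We follow the treewidth argument of Dawar & Richerby (2007). Let $p$ be the number of pebble pairs, with $2p$ at most the treewidth of $B$. By Seymour & Thomas (1993), we can assign to every set $U$ of at most $2p$ vertices a component $\beta(U)$ of $B-U$, such that $U\subseteq U'$ implies $\beta(U')\subseteq\beta(U)$.

Assign to each orbit a set of at most two *guards* in $B$. These are $v$ if the orbit lies in slice $v$, and one endpoint of the edge given by its lead index if it has one. Changing the sign of an edge that contains no guard fixes every cell of the orbit.

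Duplicator maintains $g\in\mathbb F_2^r$ and a vertex $u$ such that:

* all pebbled pairs have the form $(\sigma,g\sigma)$;
* $\partial g=b+\mathbf 1_u$;
* $u\in\beta(U)$, where $U$ is the set of guards of the pebbled cells.

Initially $g=0$ and $u=1$. Under these conditions $g$ is an automorphism of the unmarked complex, and it maps marks correctly outside slice $u$. That slice has no pebble. So the pebbled map is a partial isomorphism of the Cell Encodings.

Suppose Spoiler lifts a pair, and let $U_0$ be the set of remaining guards. Then $u\in\beta(U_0)$. For each orbit $O$ with guards $U_O$, choose $u_O\in\beta(U_0\cup U_O)$ and a path from $u$ to $u_O$ inside $\beta(U_0)$. Obtain $g_O$ from $g$ by changing the signs of the edges of this path.

The path avoids $U_0$, so $g_O$ agrees with $g$ on the remaining pebbled cells. Also $\partial g_O=b+\mathbf 1_{u_O}$. Duplicator plays the bijection that acts as $g_O$ on each orbit $O$. Whichever orbit Spoiler chooses, the conditions hold for $g_O$ and $u_O$. Duplicator therefore wins with $p=\Omega(n)=\Omega(\sqrt N)$ pebble pairs. □
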